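# LOWER BOUNDS FOR THE FLUCTUATIONS OF SELF-NORMALIZED EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the inequality of Bercu, Gassiat and Rio for the supremum $\mathcal W_n\in[-1,1]$ of a self-normalized empirical process cannot be improved to concentration about the median with constants free of the class. For every centered law of variance one that is asymmetric or has an atom, we construct classes of linear forms in independent variables with this law for which $\mathcal W_n$ equals $1$ with a prescribed limiting probability and otherwise stays away from $1$. The classes depend on $n$. For a compactly supported law without atoms, we prove that the variance of $\mathcal W_n$ tends to zero uniformly over convex cones of linear forms if and only if the law is symmetric. For uniformly bounded classes, we also find the exact order of the largest variance when the denominator is regularized.

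*Key words and phrases.* Self-normalized sums, empirical processes, concentration, lower bounds, random convex cones.

## 1. Introduction and main results

Consider independent observations $X_1,X_2,\dots$ with common law $P$. Write $S_n(f)=f(X_1)+\dots+f(X_n)$ and $P_n=S_n/n$. For a class $\mathcal F$ of functions with $P(f)=0$ and $P(f^2)=1$, set

$$\mathcal W_n=\mathcal W_n(\mathcal F)=\sup_{f\in\mathcal F}\frac{P_n(f)}{\sqrt{P_n(f^2)}},\tag{1.1}$$

where $0/0=0$. For a single function, Shao [12] proved large and moderate deviation theorems that need no exponential moment. Bercu, Gassiat and Rio [2] extended this theory to classes. Suppose that $\mathcal F$ is countable, has finite bracketing numbers in $L^2(P)$, and satisfies

$$E(\mathcal F)=\sup_{m\ge1}\mathbb E\Big[\sup_{f\in\mathcal F}\max(\sqrt m\,P_m(f),0)\Big]<\infty .$$

Their Theorem 1.1 states that, for $\alpha>\sqrt2$ and $\delta>0$,

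$$\mathbb P\big(\sqrt n\,\mathcal W_n\ge \alpha E(\mathcal F)+x\big)\le2\exp\Big(-\frac{x^2}{4\alpha^2(1+\delta)}\Big)\tag{1.2}$$

when $n\ge n_0$ and $0\le x\le\theta\sqrt n$. Here $n_0$ and $\theta$ depend on $\alpha$, $\delta$ and the class.

Talagrand's inequality for bounded empirical processes [9, 15] has two features that (1.2) lacks. It is centered at the mean of the supremum itself, and it holds for every $n$ however large the class is. Since self-normalization usually improves tails, one may hope for an inequality of this type for $\mathcal W_n$, at least for bounded classes. We show that even the corresponding law of large numbers fails.

Let $\mu$ be a law on $\mathbb R$ with mean zero and variance one. Let each observation be a copy of $X=(\xi_0,\xi_1,\dots)$, whose coordinates are independent with law $\mu$. A *linear class* is a class

$$\mathcal F(C)=\{x\mapsto\langle v,x\rangle/|v| : v\in C\},$$

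where $C$ is a compact subset of $\mathbb R^d\setminus\{0\}$ for some finite $d$. We call it *convex* if the cone generated by $C$ is convex. Passing to a countable dense subclass does not change $\max(\mathcal W_n,0)$, and this subclass satisfies the assumptions of (1.2). If $\mu$ has compact support, the variance of the unnormalized supremum $\sup_f\sqrt nP_n(f)$ is bounded over all $n$ and all linear classes [14].

For $\omega<1$ and $0<p<1$, say that a sequence of classes $(\mathcal F_n)$ *splits at* $(\omega,p)$ if

$$\mathbb P\big(\mathcal W_n(\mathcal F_n)=1\big)\to p\qquad\text{and}\qquad\mathbb P\big(\mathcal W_n(\mathcal F_n)\le\omega\big)\to1-p .\tag{1.3}$$

The variance of $\sqrt n\,\mathcal W_n$ is then of order $n$, which is the largest possible order. The following theorem is proved in Section 2.

**THEOREM 1.1.** *Suppose that $\mu$ is not symmetric, or that it has an atom. Then there is $\omega<1$ such that, for every $p\in(0,1)$, some sequence of linear classes splits at $(\omega,p)$.*

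For suitable three-point laws, $\omega$ is arbitrarily small. We also show that, however large $\alpha$ is, the constants $n_0$ and $\theta$ in (1.2) cannot be chosen in terms of $\alpha$, $\delta$ and a uniform bound on the class (Corollary 2.4).

Recent work on self-normalized maxima concerns Gaussian approximation. Su and Zhao [13] determine its worst-case error under moment and correlation conditions, and Wu, Guo and Zhou [16] study its relative error. Both papers contain examples in which the approximation fails. Fan, Shao and Zhou [7] treat the related maximal spurious correlation of sparse linear forms. Failure of a Gaussian approximation leaves room for concentration about some other value. Theorem 1.1 excludes this, and it covers random signs as well as smooth laws arbitrarily close to the normal law. We know of no earlier result of this kind.

Convex classes, which include the one defining Hotelling's statistic, are the subject of Section 3. For such a class, $\mathcal W_n$ records which circular cones about $(1,\dots,1)$ are met by the image of a convex cone under the data matrix. For Gaussian matrices these events have a sharp threshold, as Han and Ren [8] showed, following Amelunxen, Lotz, McCoy and Tropp [1]. Oymak and Tropp [11] proved that related thresholds are universal under restrictions involving the ambient dimension. Without such restrictions, the existence of a threshold depends on the symmetry of $\mu$.

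**THEOREM 1.2.** *Suppose that $\mu$ has compact support.*

(a) *If $\mu$ is not symmetric, or if the largest or the smallest point of its support is an atom, then the classes in Theorem 1.1 can be taken convex, for some $\omega<1$ depending only on $\mu$.*

(b) *If $\mu$ is symmetric and has no atom, then*

$$\lim_{n\to\infty}\ \sup_{\mathcal F\text{ convex}}\operatorname{Var}\mathcal W_n(\mathcal F)=0.\tag{1.4}$$

*In particular, a compactly supported law without atoms satisfies (1.4) if and only if it is symmetric.*

Our examples use at least exponentially many coordinates, and part (b) gives no rate. We leave open the case of nonconvex classes for symmetric atomless laws, and that of convex classes for symmetric laws whose atoms are all interior.

The proof of (1.2) in [2] goes through a process with a regularized denominator. Section 4 determines how much regularization is needed. Let $\varphi(x)$ be either $x^2$ or $\max(x,0)^2$, and put

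$$Z_{n,\lambda}=\sup_{f\in\mathcal F}\frac{\max(S_n(f),0)}{\sqrt{\lambda+S_n(\varphi(f))}} .$$

The process in [2, Theorem 2.2] corresponds to the second choice of $\varphi$ and to $\lambda=n$. Let $V_n(\lambda)$ be the supremum of $\operatorname{Var}Z_{n,\lambda}$ over all laws $P$ and all finite classes with $P(f)=0$, $P(f^2)=1$ and $|f|\le3$.

**THEOREM 1.3.** *There are absolute constants $c,C,n_1>0$ such that, for $n\ge n_1$ and $0\le\lambda\le n$,*

$$c\min(n,n^2/\lambda^2)\le V_n(\lambda)\le C\min(n,n^2/\lambda^2).$$

Thus a uniformly bounded variance requires $\lambda$ of order $n$, the order chosen in [2]. Taking $\lambda\le\sqrt n$ does not improve the worst-case order at all.

## 2. Classes of linear forms

Let $\mathbf Xv=(\langle v,X_i\rangle)_{i\le n}$ and $\mathbf 1=(1,\dots,1)$, and let $B^n$ be the closed Euclidean unit ball of $\mathbb R^n$. Define

$$w(y)=\frac{\langle y,\mathbf 1\rangle}{\sqrt n\,|y|},\qquad w(0)=0 .$$

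Then $\mathcal W_n(\mathcal F(C))$ is the supremum of $w$ over $\mathbf XC$. It equals $1$ as soon as the origin is an interior point of $\mathbf XC$. We look for sets that stay at a fixed angle from $\mathbf 1$ until the moment they absorb the origin. The first step is to thicken $\mathbf XC$ by a ball.

**PROPOSITION 2.1.** *Let $\mathcal F(C_n)$ be linear classes, and put $K_n=\mathbf XC_n$ and $D_n=\operatorname{dist}(0,K_n)$. Suppose that, for some $R_n>0$, $\omega_0<1$ and $p\in(0,1)$,*

$$\mathbb P(D_n<R_n)\to p,\qquad\mathbb P\Big(D_n>R_n,\ \max_{K_n+R_nB^n}w\le\omega_0\Big)\to1-p.\tag{2.1}$$

*Let $\omega\in(\omega_0,1)$. If $d=d_n$ grows fast enough, the classes $\mathcal F(C_n\times R_nd^{-1/2}B^{d})$ split at $(\omega,p)$. They are convex if the sets $C_n$ are convex.*

PROOF. Fix $n$, and let $\Xi$ be the $n\times d$ matrix of the new coordinates. The image of the enlarged set is

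$$K_n+R_n(d^{-1}\Xi\,\Xi^{\mathsf T})^{1/2}B^n .$$

As $d\to\infty$, the matrix $d^{-1}\Xi\,\Xi^{\mathsf T}$ tends almost surely to the identity. On $\{D_n<R_n\}$, the origin is eventually interior to the image, so that $\mathcal W_n=1$. On $\{D_n>R_n\}$, the function $w$ is continuous near the compact set $K_n+R_nB^n$, and $\mathcal W_n$ tends to its maximum there. Choose $d_n$ so that, with probability at least $1-1/n$, we have $\mathcal W_n=1$ in the first case and an error below $\omega-\omega_0$ in the second. □

We shall take for $K_n$ a cloud of exponentially many independent points, as in the random energy model [4]. Let $\zeta$ be a nonzero linear form in $X$, and let $Y$ be a vector of $n$ independent copies of $\zeta$. We need radii $R_n>0$ such that $\mathbb P(|Y|=R_n)=0$ and

$$0<\pi_n:=\mathbb P(|Y|<R_n)\to0,\qquad\mathbb P\Big(|Y|>R_n,\ \max_{Y+R_nB^n}w>\omega_0\Big)=o(\pi_n).\tag{2.2}$$

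They are supplied by the next two lemmas, which are proved in Appendix A.

**LEMMA 2.2.** *If $\mu$ is not symmetric, such radii exist for some $\omega_0<1$, with $\zeta=\xi_0$ or $\zeta=-\xi_0$.*

**LEMMA 2.3.** *If $\mu$ has an atom and $\zeta=\xi_0-\xi_1$, then $q=\mathbb P(\zeta=0)$ lies in $(0,1)$ and, for some $\omega_0\in(0,1)$,*

$$\mathbb P(w(Y)\ge\omega_0)=o(q^n).\tag{2.3}$$

PROOF OF THEOREM 1.1. We first check that (2.3) implies (2.2), with radii as small as we wish. Fix $n$ and let $R\downarrow0$ through values that are not atoms of $|Y|$. Then $\mathbb P(|Y|<R)$ decreases to $q^n$. Since $w$ is continuous away from $0$, the upper limit of the second probability in (2.2) is at most $\mathbb P(w(Y)\ge\omega_0)$.

So (2.2) holds under either assumption. Let $N=\lceil-\log(1-p)/\pi_n\rceil$, and let $C_n$ consist of $N$ copies of $\zeta$ on disjoint sets of coordinates. Then $K_n$ consists of $N$ independent copies of $Y$, and

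$$\mathbb P(D_n<R_n)=1-(1-\pi_n)^N\to p,\qquad \mathbb P(D_n=R_n)=0 .$$

The probability that one of the copies realizes the second event in (2.2) is at most $N\,o(\pi_n)=o(1)$. This proves (2.1), and Proposition 2.1 applies. □

**COROLLARY 2.4.** *Let $b\ge3$, and let $\mu$ give mass $1/(2b^2)$ to each of $\pm b$ and the remaining mass to $0$. For every $p\in(0,1)$ there are linear classes $\mathcal F_n$, bounded by $b+1$, which split at $(2/b,p)$ and satisfy, for large $n$,*

$$E(\mathcal F_n)\le\sqrt{8n/\log b}+1 .$$

*If $\log b\ge40\alpha^2$, it follows that*

$$\liminf_{n\to\infty}\mathbb P\big(\sqrt n\,\mathcal W_n(\mathcal F_n)\ge\alpha E(\mathcal F_n)+\sqrt n/2\big)\ge p .$$

PROOF. Take $\zeta=\xi_0$ and $\kappa=b^{-2}$, so that $q=1-\kappa>e^{-2\kappa}$. By the Cauchy–Schwarz inequality, $w(Y)\ge\sqrt{3\kappa}$ requires at least $3\kappa n$ positive coordinates. This has probability at most $(e/6)^{3\kappa n}=o(q^n)$. Hence (2.3) holds with $\omega_0=\sqrt3/b$. Use the preceding construction with $R_n\le1/b$. The coefficient vectors have norm at least $1$, and the new coordinates add at most $bR_n\le1$ to the absolute value of a linear form.

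Next, $1+\kappa(\cosh x-1)\le\exp(x^2/\log b)$ for all $x$. Indeed, the left side is at most $e^{|x|}$ when $|x|\ge\log b$, and at most $1+x^2/(2b)$ otherwise. So every normalized sum of copies of $\xi_0$ is sub-Gaussian with variance factor $2b^2/\log b$. For large $n$ we have $\log(N+1)\le2\kappa n$, and the expected maximum of $0$ and $N$ such sums is at most $\sqrt{8n/\log b}$. The new coordinates add at most $R_n$ to $E(\mathcal F_n)$. □

## 3. Convex classes

In this section $\mu$ is supported in $[-b,b]$. Let $(e_j)$ be the canonical basis and $Y_j=\mathbf Xe_j$. A convex set is separated from the origin by the hyperplane normal to its nearest point. The next lemma, proved in Appendix B, says that asymmetry can bias the coordinates of this point.

**LEMMA 3.1.** *If $\mu$ is not symmetric, there are $t,c>0$, integers $N=N_n$ and a choice of sign with the following property. For*

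$$C_n=\pm\big(e_0+t\operatorname{conv}(e_1,\dots,e_N)\big),$$

*the point $y^*$ of $\mathbf XC_n$ nearest to the origin satisfies $\mathbb P(\langle y^*,\mathbf 1\rangle\le-cn)\to1$.*

PROOF OF THEOREM 1.2(a). Suppose first that $\mu$ is not symmetric, and take $C_n$ from Lemma 3.1. We have $|y^*|\le b(1+t)\sqrt n$. So there is $c'\in(0,1)$ such that

$$\mathbb P\big(w(y^*)\le-c'\big)\to1.\tag{3.1}$$

To obtain a $p$-quantile of $D_n=|y^*|$, translate $C_n$ by the vector with entries $1/(n\sqrt k)$ on $k$ new coordinates. This translates $K_n$ by an independent vector of mean square norm $1/n$, and moves $y^*$ by at most the norm of that vector. After decreasing $c'$, (3.1) therefore holds uniformly in $k$.

As $k\to\infty$, the translation converges in law to a nondegenerate Gaussian vector. Boundaries of convex bodies are Lebesgue null, so the limit law of $D_n$ has no atom in $(0,\infty)$. Its mass at $0$ tends to zero with $n$. We can thus choose $k$ and $R_n>0$ with $\mathbb P(D_n<R_n)\to p$ and $\mathbb P(D_n=R_n)=0$.

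If $D_n>R_n$, convexity gives $\langle y,y^*\rangle\ge D_n^2-R_nD_n>0$ for every $y\in K_n+R_nB^n$. Decompose $\mathbf 1$ along $y^*$ and its orthogonal complement. On the event in (3.1), this gives $w(y)\le\sqrt{1-c'^2}$. Hence (2.1) holds.

Suppose now that an endpoint of the support is an atom. After a change of sign we may assume that it is the largest point $a_+$. Let $q\in(0,1)$ be its mass, and let $a_-$ be the smallest point. Take

$$C_n=\operatorname{conv}(e_1,\dots,e_N)-e_0,\qquad I=\{i:Y_{0i}=a_+\}.$$

Every $y\in K_n$ has $y_i\le0$ for $i\in I$. With probability tending to one, $|I|\ge qn/2$, and then $w\le\sqrt{1-q/2}$ on $K_n$, whatever $N$ is.

The probability $\pi(N)=\mathbb P(0\in K_n)$ is nondecreasing in $N$ and has three further properties.

- If $0\in K_n$, some $Y_j$ with $j\ge1$ equals $a_+$ on all of $I$. Hence $\pi(n^2)\le n^2q^{qn/2}+o(1)\to0$.
- For fixed $n$, $\pi(N)\to1$ as $N\to\infty$. Indeed, $Y_0$ lies almost surely in the relative interior of a face of $[a_-,a_+]^n$ of positive probability, and the $Y_j$ that fall in this face accumulate at all its vertices.
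- By Carathéodory's theorem, at most $n+1$ of the $Y_j$ are indispensable for $0\in K_n$. Exchangeability gives $\pi(N)-\pi(N-1)\le(n+1)/N$.

So there are $N_n$ with $\pi(N_n)\to p$. Choose $R_n$ so small that $\mathbb P(0<D_n\le nR_n)\to0$. On $\{D_n>nR_n\}$, adding $R_nB^n$ raises the maximum of $w$ by at most $2/n$. Again (2.1) holds, and Proposition 2.1 concludes both cases. □

For part (b) we use two standard inequalities.

- *Talagrand's inequality* ([14]; see [3, Theorem 7.12]). An $L$-Lipschitz function with convex sublevel sets of independent variables in $[-b,b]$ differs from its median by more than $x$ with probability at most $4\exp(-x^2/(16b^2L^2))$.
- *The Efron–Stein inequality* [3, Theorem 3.1]. If $Z^{(i)}$ does not depend on $X_i$, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z^{(i)})^2$.

We also use that $\mathbb E\langle v,X\rangle^4$ is bounded over unit vectors $v$.

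Take any sequence of convex classes, and let $T=T_n$ be their cones. As in Shao's linearization [12], optimizing over the scale of $v$ gives

$$L^*:=\inf_{v\in T}\sum_{i\le n}(1-\langle v,X_i\rangle)^2=n\big(1-\max(\mathcal W_n,0)^2\big).\tag{3.2}$$

Put $g(h)=\max\{\langle h,v\rangle:v\in T,\ |v|\le1\}$. For $m\le n$, $\lambda\in(0,1]$ and a deterministic vector $h$ with $g(h)\le n\sqrt\lambda/2$, define

$$L_m(\lambda,h)=\min_{v\in T}\Big\{\sum_{i\le m}(1-\langle v,X_i\rangle)^2+\lambda n|v|^2-2\langle h,v\rangle\Big\}.\tag{3.3}$$

Let $\hat v$ be the minimizer, and let $u_i=1-\langle\hat v,X_i\rangle$ for $i\le m$. Comparison with $v=0$ and differentiation along the ray through $\hat v$ yield

$$|\hat v|\le2/\sqrt\lambda,\qquad|u|^2\le2n,\qquad\sum_{i\le m}u_i=|u|^2+\lambda n|\hat v|^2-\langle h,\hat v\rangle.\tag{3.4}$$

If $h=0$, then $\sum u_i=L_m(\lambda,0)\le n$, so that $|u|^2\le n$ and $|\hat v|\le1/\sqrt\lambda$.

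The key lemma says that a large minimizer forces a small mean residual. It is proved in Appendix C.

**LEMMA 3.2.** *Let $\mu$ be symmetric and atomless. For every $\varepsilon>0$ there is $r\ge1$, depending only on $\varepsilon$ and $\mu$, with the following property. For fixed $\lambda\in(0,1]$ and $s\in[1/2,1]$, and $m=\lfloor sn\rfloor$,*

$$\frac1m\,\mathbb E\sum_{i\le m}u_i\le\varepsilon+\mathbb P(|\hat v|\le r)+o(1),$$

*uniformly in $T$ and $h$ as above.*

PROOF OF THEOREM 1.2(b). Chebyshev's inequality, applied to $P_n(f)$ and $P_n(f^2)$ for one $f$ in each class, shows that $\min(\mathcal W_n,0)\to0$ in probability. By (3.2), it is enough to extract from any subsequence a further one along which $L^*/n$ converges in probability to a constant.

Restoring the $i$th observation raises the minimum in (3.3) by at most $(1-\langle v',X_i\rangle)^2$, where $v'$ is the minimizer without it. The Efron–Stein inequality gives $\operatorname{Var}L_m(\lambda,h)=O(n)$ for fixed $\lambda$. Consequently, a linear inequality between the variables $L_m/n$ that holds with probability bounded away from zero also holds for their expectations, up to $o(1)$. We call this *passing to expectations*. The same argument gives $\operatorname{Var}(\Delta^2)=O(n)$ for

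$$\Delta=\min\{|\mathbf Xv|:v\in T,\ |v|=1\}.$$

Extract a subsequence along which the limits

$$\delta=\lim\mathbb E\Delta^2/n,\qquad\ell(s,\lambda)=\lim\mathbb EL_{\lfloor sn\rfloor}(\lambda,0)/n$$

exist for all rational $s\in[1/2,1]$ and all $\lambda\in(0,1]$. In the variable $\lambda$, the function $\ell$ is concave and nondecreasing, hence continuous.

We claim that $L^*/n\to\ell(1,0+)$ in probability. This is clear if $\ell(1,0+)=0$, because $0\le L^*\le L_n(\lambda,0)$. It is also true if $\delta>0$. Only vectors with $|\mathbf Xv|\le2\sqrt n$ matter in (3.2), and so $L^*\ge L_n(\lambda,0)-8\lambda n/\delta$ with probability tending to one. It remains to reach a contradiction when

$$\delta=0,\qquad\varepsilon:=\ell(1,0+)/5>0 .$$

Let $r$ be given by Lemma 3.2 for this $\varepsilon$.

*Step 1: deleting observations.* Put $\lambda'=\varepsilon/r^2$, and choose a rational $s\in[1/2,1)$ with $(1-s)(1+1/\lambda')<\varepsilon$. From now on $m=\lfloor sn\rfloor$. Using the minimizer for $m$ observations in the problem with $n$ observations gives

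$$\ell(s,\lambda')\ge\ell(1,\lambda')-(1-s)(1+1/\lambda')>4\varepsilon .$$

Suppose that $\ell(s,\lambda)=3\varepsilon$ for some $\lambda<\lambda'$. By Lemma 3.2, the corresponding minimizer has $|\hat v|\le r$ with probability bounded away from zero. On this event, $L_m(\lambda',0)\le L_m(\lambda,0)+\varepsilon n$. Passing to expectations gives $\ell(s,\lambda')\le4\varepsilon$, which is false. By continuity,

$$\ell(s,0+)\ge3\varepsilon.\tag{3.5}$$

*Step 2: an upper bound on the width of $T$.* For $y\in\mathbb R^n$ let $G(y)=g(\sum_i y_iX_i)$, and put $a_n=\mathbb EG(\mathbf 1)/n$. We show that $a_n$ is bounded. The function $G$ is sublinear in $y$. As a function of the data it is convex and $|y|$-Lipschitz.

Let $\rho=\varepsilon/3$. The set $(\rho\mathbb Z^n\cap\sqrt nB^n)\cup\{-1,1\}^n$ has $e^{O(n)}$ points. By Talagrand's inequality there is $C'$ such that, with probability tending to one, $|G-\mathbb EG|\le C'n$ on this set.

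Let $u$ be the residual vector of $L_n(1,0)$. Since $\hat v+T\subset T$, optimality gives $G(u)\le n|\hat v|\le n$. Moreover $|u|\le\sqrt n$, and $\sum u_i\ge\varepsilon n$ with probability tending to one. Round $u$ toward zero to a point $y\in\rho\mathbb Z^n$.

For any fixed $y$ with $\sum y_i\ge0$, averaging over permutations gives $\mathbb EG(y)\ge a_n\sum y_i$. By symmetry, $\mathbb EG=a_nn$ at every sign vector. The inequality $G(y)\le G(u)+G(y-u)$ now yields

$$(\varepsilon-\rho)a_n-C'\le1+\rho(a_n+C').$$

Thus $a_n\le A$ for some constant $A>0$.

*Step 3: a lower bound on the width of the almost null vectors.* Since $\delta=0$, there are $\delta_n\to0$ with $\mathbb P(\Delta\le\delta_n\sqrt n)\to1$. Let

$$\mathcal N=\{0\}\cup\Big\{z\in T:|z|=1,\ \sum_{i\le m}\langle z,X_i\rangle^2\le\delta_n^2n\Big\},\qquad U=\sum_{m<i\le n}X_i .$$

By Hölder's inequality, $\mathbb E|\langle z,X\rangle|\ge c_0>0$ for all unit vectors $z$. The nonnegative variable

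$$\sup_{z\in\mathcal N}\sum_{m<i\le n}\big(\mathbb E|\langle z,X\rangle|-|\langle z,X_i\rangle|\big)$$

is therefore at least $c_0(n-m)-\delta_nn$ when $\Delta\le\delta_n\sqrt n$. As in the small-ball method [10], apply symmetrization and contraction [3, Chapter 11] conditionally on $X_1,\dots,X_m$. Since $\mu$ is symmetric, the expectation of this variable is at most $2\mathbb E\Gamma$, where $\Gamma=\max_{z\in\mathcal N}\langle z,U\rangle$. Hence $\mathbb E\Gamma\ge3c_1n$ for some $c_1>0$ and all large $n$.

On the other hand, $\Gamma\le g(U)$, and $\mathbb Eg(\pm U)\le An$ by Jensen's inequality. By Talagrand's inequality, the event $\Omega=\{\max(g(U),g(-U))\le2An\}$ satisfies $\mathbb E[\Gamma;\Omega^c]=o(n)$. It follows that $\mathbb P(\Gamma\ge c_1n,\ \Omega)\ge c_1/(2A)$ for large $n$. Since $U$ is independent of $\mathcal N$, there is a deterministic vector $U_0$ with

$$g(\pm U_0)\le2An,\qquad\mathbb P\big(\exists z\in\mathcal N:\langle z,U_0\rangle\ge c_1n\big)\ge\frac{c_1}{2A}.\tag{3.6}$$

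*Step 4: tilting.* Fix $\lambda\in(0,1]$, and set

$$h=\frac{\varepsilon\sqrt\lambda}{4A}U_0,\qquad\beta=\frac{\varepsilon c_1}{4A}.$$

Then $g(\pm h)\le\varepsilon n\sqrt\lambda/2$. By (3.4), the residuals of $L_m(\lambda,h)$ satisfy $\sum u_i\ge L_m(\lambda,0)-\varepsilon n$. Lemma 3.2 and (3.5) give $\mathbb P(|\hat v|\le r)\ge\varepsilon-o(1)$. On this event,

$$L_m(\lambda,h)\ge L_m(\lambda,0)-rn\sqrt\lambda.\tag{3.7}$$

Let $v_0$ be the minimizer for $L_m(\sqrt\lambda,0)$, so that $|v_0|\le\lambda^{-1/4}$. On the event in (3.6), use the vector $v_0+\beta\lambda^{-1/2}z$ in (3.3). The second summand changes the sum of squared residuals by $o(n)$. Therefore

$$L_m(\lambda,h)\le L_m(\sqrt\lambda,0)+n\big[(\beta+\lambda^{1/4})^2+\lambda^{1/4}-2\beta^2+o(1)\big].\tag{3.8}$$

Pass to expectations in (3.7) and (3.8) to obtain

$$\ell(s,\lambda)-r\sqrt\lambda\le\ell(s,\sqrt\lambda)+(\beta+\lambda^{1/4})^2+\lambda^{1/4}-2\beta^2 .$$

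Letting $\lambda\to0$ gives $0\le-\beta^2$, a contradiction. □

## 4. Regularized denominators

PROOF OF THEOREM 1.3. For the upper bound we use the leave-one-out estimates of [2, Section 2]. Write $Z=Z_{n,\lambda}$. Since $0\le Z\le\sqrt n$, its variance is at most $n$.

Let $\lambda>0$, and let $Z^{(i)}$ be computed without $X_i$. If $f$ attains $Z$, then

$$Z-Z^{(i)}\le\frac{\max(f(X_i),0)}{\sqrt{\lambda+S_n(\varphi(f))}},$$

and the squares of these bounds sum to at most $1$. If $f$ attains $Z^{(i)}$, it can be chosen independently of $X_i$, and

$$Z^{(i)}-Z\le\frac{|f(X_i)|}{\sqrt\lambda}+\frac{\sqrt n\,f^2(X_i)}{2\lambda}.$$

Since $P(f^4)\le9$, the Efron–Stein inequality gives $\operatorname{Var}Z\le1+2n/\lambda+9n^2/(2\lambda^2)$.

For the lower bound, let $P$ be uniform on $\{1,\dots,5M\}$. Let $f_0$ equal $2$ on $A=\{1,\dots,M\}$ and $-1/2$ elsewhere. If $\lambda\ge n/100$, the class $\{f_0\}$ suffices, by the central limit theorem. Assume from now on that $\lambda\le n/100$ and $n\ge10^4$, and put

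$$\bar\lambda=\max(\lambda,\sqrt n),\qquad\varepsilon=\sqrt{\bar\lambda/n}\le\tfrac1{10},\qquad x=\sqrt n/\bar\lambda\le1 .$$

For each set $S$ with $|S|\le n$ and $|S\cap A|\le n/5$, replace $f_0$ by $\varepsilon$ on $S$, then center and normalize. These functions form our class.

As $M\to\infty$, the centering and scaling constants tend to $0$ and $1$ uniformly in $S$, so the class is eventually bounded by $3$. The observations are distinct with probability tending to one. Hence $Z$ converges in law, and in variance, to the maximum $Z^*$ of the same ratio over the vectors obtained from $(f_0(X_i))_{i\le n}$ by changing entries to $\varepsilon$, at most $n/5$ of the changed entries being $2$'s.

Let $B$ be the number of $2$'s, which is binomial with parameters $n$ and $1/5$. If $B\le n/5$, the vector $\varepsilon\mathbf 1$ is available and $Z^{*2}\ge n/2$. If $n/5+\sqrt n\le B\le n/4$, then

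$$Z^{*2}\le\max\Big\{\frac{(2j+l\varepsilon)^2}{\lambda+4j+l\varepsilon^2}:\ \sqrt n\le j\le n/4,\ 0\le l\le n\Big\}.$$

This function of $(j,l)$ is convex, so we need only inspect the corners. For $l=0$ it is at most $n/4$, and at $(n/4,n)$ it is at most $0.36n$. At $(\sqrt n,n)$ it equals

$$\frac{n(1+2\varepsilon x)^2}{\lambda/\bar\lambda+1+4x}\le\frac{n(1+x/2)}{2+3x},$$

because $\lambda=\bar\lambda$ or $x=1$. All these values are at most $\frac n2(1-x/4)$. Both events concerning $B$ have probability bounded away from zero for large $n$. Therefore $\operatorname{Var}Z^*\ge cnx^2=c\min(n,n^2/\lambda^2)$. □

## APPENDIX A

PROOF OF LEMMA 2.2. Write $\xi=\xi_0$. The function $\beta\mapsto\mathbb E[\xi e^{-\beta\xi^2}]$ is the Laplace transform of the signed measure $A\mapsto\mathbb E[\xi;\xi^2\in A]$. This measure is nonzero because $\mu$ is not symmetric. By analyticity, the function is nonzero at arbitrarily small $\beta>0$. Take such a $\beta$, and change the sign of $\xi$ if necessary to make the value negative. Set

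$$\psi(a,t)=\mathbb E\exp\big(-\beta(\xi-a)^2+t\xi\big),\qquad\psi_0=\psi(0,0).$$

Both partial derivatives of $\psi$ at the origin are negative.

The function $x\mapsto\psi(x/\sqrt\beta,0)$ and its second derivative are uniformly within $O(\sqrt\beta)$ of $e^{-x^2}$ and its second derivative. If $\beta$ is small enough, this function is concave on $[0,1/2]$, and its supremum over $[1/2,\infty)$ is less than $\psi_0$. Thus $\sup_{a\ge a_0}\psi(a,0)<\psi_0$ for every $a_0>0$. For $a$ near $0$, a small $t>0$ lowers $\psi$ below $\psi_0$. Hence there is $\kappa<1$ with

$$\min_{0\le t\le1}\psi(a,t)\le\kappa\psi_0\qquad\text{for all }a\ge0.\tag{A.1}$$

Let $\nu$ have density $e^{-\beta x^2}/\psi_0$ with respect to the law of $\xi$, and let $\rho^2>0$ be its second moment. Its relative entropy is $J=-\log\psi_0-\beta\rho^2>0$. Choose $R_n$, not an atom of $|Y|$, with $n^{2/3}\le R_n^2-n\rho^2\le2n^{2/3}$. A change of measure and Chebyshev's inequality under $\nu^{\otimes n}$ give

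$$\pi_n=\psi_0^n\,\mathbb E_\nu\big[e^{\beta|Y|^2};|Y|<R_n\big]=e^{-nJ+o(n)}.\tag{A.2}$$

Let $\omega_0=\sqrt{1-\theta^2}$, where $\theta\le1/20$ will be fixed below. Suppose that $|Y|>R_n$, $|y-Y|\le R_n$ and $w(y)>\omega_0$. Write $y=a\mathbf 1+z$ with $z\perp\mathbf 1$. Then $|z|\le\theta|y|$ and $|y|/2\le a\sqrt n\le|y|\le2|Y|$. Also $\langle y,Y\rangle>0$. It follows that

$$|Y-a\mathbf 1|\le R_n+2\theta|Y|,\qquad\langle Y,\mathbf 1\rangle\ge-2\theta\sqrt n\,|Y|.\tag{A.3}$$

Fix $M>\max(20\rho,5e^J)$ and take $n$ large. If $|Y|\ge M\sqrt n$, then (A.3) gives $|Y-a\mathbf 1|\le|Y|/5$. Hence $a\ge4M/5$ and $|Y-a\mathbf 1|\le a\sqrt n/4$. At least half of the coordinates of $Y$ are then at least $2M/5$. By Chebyshev's inequality and a union bound, this has probability at most $(5/M)^n=o(\pi_n)$.

If $|Y|<M\sqrt n$, round $a$ down to one of the at most $2M/\theta+1$ multiples of $\theta$ in $[0,2M]$. By (A.3),

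$$|Y-a\mathbf 1|\le\big(\rho+(2M+2)\theta\big)\sqrt n,\qquad\langle Y,\mathbf 1\rangle\ge-2M\theta n .$$

For each such $a$, Markov's inequality and (A.1) bound the probability of this event by

$$\Big[\kappa\psi_0\exp\big(\beta(\rho+(2M+2)\theta)^2+2M\theta\big)\Big]^n .$$

The bracket tends to $\kappa e^{-J}$ as $\theta\to0$. For a small fixed $\theta$, the bound is $o(\pi_n)$ by (A.2). □

PROOF OF LEMMA 2.3. We have $q=\sum_x\mu\{x\}^2\in(0,1)$. For $a>0$,

$$q-\mathbb P(\zeta=a)=\tfrac12\sum_x(\mu\{x\}-\mu\{x-a\})^2>0,$$

because a nonzero summable function is not periodic. The masses of the atoms of $\zeta$ are summable, so $q'=\max_{a>0}\mathbb P(\zeta=a)<q$.

For $\eta\in(0,1/2)$, put $\tau=(1+\eta)/(1-\eta)$ and

$$c(\eta)=\sup_{x>0}\mathbb P(x/\tau\le\zeta\le\tau x).$$

This is a concentration function of the law of $\log\zeta$ on $\{\zeta>0\}$, so it tends to $q'$ as $\eta\to0$.

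Let $\omega_0=(1+\eta^3)^{-1/2}$. If $w(Y)\ge\omega_0$, the mean $a$ of the coordinates is positive and $|Y-a\mathbf 1|^2\le\eta^3na^2$. All but at most $k=\lfloor\eta n\rfloor$ coordinates then lie in $[(1-\eta)a,(1+\eta)a]$. Choose $n-k$ indices and condition on the coordinate at one of them. This gives

$$\mathbb P(w(Y)\ge\omega_0)\le\binom nk c(\eta)^{n-k-1},$$

which is $o(q^n)$ for small $\eta$. □

## APPENDIX B

The link between convex hulls of exponentially many random points and large deviations goes back to Dyer, Füredi and McDiarmid [5]. We need the support function of the hull in only two directions.

PROOF OF LEMMA 3.1. Let $\Lambda(x)=\log\mathbb Ee^{x\xi}$, where $\xi=\xi_0$. Since $\mu$ is compactly supported and not symmetric, it has a first nonzero odd moment, of order $2l+1\ge3$. The odd cumulants of lower order vanish, and the one of order $2l+1$ equals this moment. Expanding $\Lambda'$ gives

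$$\mathbb E\Lambda'(-\beta\xi)=\frac{\mathbb E\xi^{2l+1}\,\mathbb E\xi^{2l}}{(2l)!}\beta^{2l}+O(\beta^{2l+1}).$$

Fix $\beta>0$ for which this is nonzero, and put $\Theta=-\beta\xi$. There is then $\eta\ne0$ with

$$\kappa:=\mathbb E\Lambda(\Theta)-\mathbb E\Lambda(\Theta+\eta)>0 .$$

Set

$$J=\mathbb E[\Theta\Lambda'(\Theta)-\Lambda(\Theta)],\qquad N=\lceil e^{nJ+n^{3/4}}\rceil,\qquad t=\frac{\kappa}{\beta b^2},\qquad\theta=-\beta Y_0 .$$

The estimates below hold with probability tending to one.

Condition on $Y_0$, and tilt the law of $Y_1$ by $e^{\langle\theta,Y_1\rangle}$. Under the tilted law, $\langle\theta,Y_1\rangle$ has mean $M=\sum_i\theta_i\Lambda'(\theta_i)$ and variance $O(n)$. Therefore

$$\mathbb P\big(\langle\theta,Y_1\rangle\ge M-n^{2/3}\mid Y_0\big)\ge\tfrac12\exp\Big(\sum_i\Lambda(\theta_i)-M-n^{2/3}\Big)\ge e^{-nJ-3n^{2/3}} .$$

The $Y_j$ are conditionally independent, so the choice of $N$ gives

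$$\max_{1\le j\le N}\langle\theta,Y_j\rangle\ge n\big(J+\mathbb E\Lambda(\Theta)\big)-o(n).\tag{B.1}$$

Markov's inequality for $\sum_j\exp\langle\theta+\eta\mathbf 1,Y_j\rangle$, conditionally on $Y_0$, gives

$$\max_{1\le j\le N}\langle\theta+\eta\mathbf 1,Y_j\rangle\le n\big(J+\mathbb E\Lambda(\Theta+\eta)\big)+o(n).\tag{B.2}$$

Take first the plus sign in the definition of $C_n$, and write $y^*=Y_0+tx$ with $x\in\operatorname{conv}(Y_1,\dots,Y_N)$. Expanding $|Y_0+tx|^2\le|Y_0+tY_j|^2$ and using $|Y_j|^2\le b^2n$, we obtain

$$\langle\theta,x\rangle\ge\max_{1\le j\le N}\langle\theta,Y_j\rangle-\kappa n/2 .$$

The bound (B.2) also holds for the convex combination $x$. Together with (B.1), this yields $\eta\langle x,\mathbf 1\rangle\le-\kappa n/2+o(n)$. Since $\langle Y_0,\mathbf 1\rangle=o(n)$, we get $\eta\langle y^*,\mathbf 1\rangle\le-t\kappa n/3$. It remains to give $C_n$ the sign of $\eta$. □

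## APPENDIX C

We use a leave-one-out argument of the kind developed for ridge-regularized regression by El Karoui [6]. Here the cone and the dimension are arbitrary, and we control the effect of the last observation through a convex conjugate.

PROOF OF LEMMA 3.2. First,

$$Q(r):=\sup_{|v|\ge r}\ \sup_{c\in\mathbb R}\mathbb P(|\langle v,X\rangle-c|\le2)\to0\qquad\text{as }r\to\infty.\tag{C.1}$$

If some $|v_j|\ge\sqrt r$, condition on the other coordinates and use the uniform continuity of the distribution function of $\mu$. Otherwise the Berry–Esseen theorem bounds the probability by $O(r^{-1/2})$.

Condition on $X_1,\dots,X_{m-1}$. Let $\Phi$ be the objective in (3.3) for these observations, and let $v'$ be its minimizer. Put

$$H(z)=\Phi(v'+z)-\Phi(v'),\qquad H^*(\theta)=\max_{z\in T-v'}\{2\langle\theta,z\rangle-H(z)\}.$$

Strong convexity gives $H(z)\ge\lambda n|z|^2$ on $T-v'$. It also shows that the maximizer $z(\theta)$ is unique, and that $H^*(\theta)\ge\lambda n|z(\theta)|^2$. The convex function $H^*$ has gradient $2z(\theta)$. Hence $\sqrt{H^*}$ is $(\lambda n)^{-1/2}$-Lipschitz and has convex sublevel sets.

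For a new observation $x$ and $y\in\mathbb R$, minimize $(y-\langle v'+z,x\rangle)^2+H(z)$ over $z\in T-v'$. Let $u(x,y)$ be the residual at the optimum. The optimality condition says that $z=z(ux)$. So $u(x,y)$ is the unique solution of

$$\Psi_x'(u)=2y,\qquad\text{where }\Psi_x(u)=u^2+2u\langle v',x\rangle+H^*(ux).$$

In particular, $I=[u(X_m,-1),u(X_m,1)]$ is an interval of length $|I|\le2$, on which $|\Psi_{X_m}'|\le2$. We have $u_m=u(X_m,1)$ and $u(-x,1)=-u(x,-1)$. Exchangeability and the symmetry of $\mu$ give

$$\frac1m\mathbb E\sum_{i\le m}u_i=\mathbb Eu_m=\tfrac12\mathbb E|I|\le\rho+\mathbb P(|I|>2\rho)\tag{C.2}$$

for any $\rho\in(0,1)$.

Fix $M>0$, let $\mathcal G=\rho\mathbb Z\cap[-M-2,M+2]$, and write $V=\langle v',X_m\rangle$. For $a\in\mathcal G$, let $m_a$ be a conditional median of $\sqrt{H^*(aX_m)}$. By Talagrand's inequality and the bound $|v'|\le2/\sqrt\lambda$, outside an event of conditional probability $o(1)$ we have

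$$|V|\le n^{1/8},\qquad\big|\sqrt{H^*(aX_m)}-m_a\big|\le n^{-1/4}\quad\text{for all }a\in\mathcal G.\tag{C.3}$$

Suppose that (C.3) holds, that $|u_m|\le M$ and that $|I|>2\rho$. Then $I$ contains two consecutive points $a$ and $a+\rho$ of $\mathcal G$. For $u\in I$, convexity and $\Psi_{X_m}(0)=0$ give $\Psi_{X_m}(u)\le2|u|$, whence $H^*(uX_m)\le(1+|V|)^2$. By (C.3), $H^*(aX_m)=m_a^2+o(1)$, and likewise at $a+\rho$. The inequality $|\Psi_{X_m}(a+\rho)-\Psi_{X_m}(a)|\le2\rho$ now gives, for large $n$,

$$\Big|V+\frac{(a+\rho)^2-a^2+m_{a+\rho}^2-m_a^2}{2\rho}\Big|\le2 .$$

The fraction depends only on $X_1,\dots,X_{m-1}$. If $|v'|\ge r-1$, this event has conditional probability at most $Q(r-1)$ for each $a$.

By (3.4) and exchangeability, $\mathbb Eu_m^2\le5$ for large $n$. Moreover $\lambda n|\hat v-v'|^2\le H(\hat v-v')\le(1-V)^2$, so $|\hat v-v'|\to0$ in probability. Inserting these bounds in (C.2), we find

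$$\mathbb Eu_m\le\rho+\frac5{M^2}+|\mathcal G|\,Q(r-1)+\mathbb P(|\hat v|\le r)+o(1).$$

Choose $\rho$, then $M$, and then $r$ by (C.1), so that the first three terms sum to at most $\varepsilon$. These choices do not involve $\lambda$, $s$, $T$ or $h$. □
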